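\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ps}{P^\star}
\newcommand{\Ch}{\widehat C}
\newcommand{\Gh}{\widehat G}
\newcommand{\Ex}{\mathcal E}
\newcommand{\mb}{\bar m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{How Much Can Trimming Help Conformal Prediction?\\
The Exact Value of Contaminated Calibration Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A practitioner holds $m$ calibration points from a Huber mixture and $n$ clean ones, and must guarantee clean coverage whatever the contaminating law. We determine the smallest expected set size that any such procedure can achieve at a given pair of laws. The excess over the oracle is the value of an explicit convex programme, up to $o(1/n)$ and uniformly in the contamination. It is attained by a soft trimming rule with finite-sample validity, so no other use of the data improves on trimming. For fixed laws, a large contaminated sample helps if and only if part of the clean upper score tail is free of contamination. A non-asymptotic companion result gives the optimal calibration error within universal constants at all sample sizes, including $n=0$. Finally, we locate a threshold at $m\approx n^2$. Below it, every gain in size over clean calibration forces a much larger loss at a nearby contaminating law. Above it, the gain can be had safely.
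\end{abstract}

\section{Introduction}

Calibration data are often plentiful but unreliable, while verified data are scarce. The usual remedy is to discard points that look anomalous. \citet{wang2026trimming} analyses this practice and bounds its coverage loss by two terms, one for distortion of the clean scores and one for retained contamination. Neither term is identified by the contaminated sample. That paper therefore adds a small clean sample, and compares three ways of spending it. In its experiments, tuning always returns to no trimming and auditing rarely certifies the target, so calibrating directly on the clean points is often preferable.

These findings concern particular procedures, and they leave the underlying question open. If clean coverage must be guaranteed, what is the contaminated sample worth? Is trimming the right way to use it, and which points should be kept?

We answer these questions by optimising over all valid procedures at each pair of laws. Let $r(z)$ be the odds that a calibration point at $z$ is dirty, and let $E$ be the upper score tail that the clean oracle excludes. Our main result, Theorem~\ref{thm:sharp}, identifies the least excess size as
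\[
\min_{0\le w\le \one_E}\big\{\text{dirty mass retained by }w+\text{sampling variance under }w\big\}+o(1/n),
\]
with explicit coefficients. The minimiser $w$ is a soft trimming rule. It discards every point whose odds $r$ exceed a constant multiple of $1/n$. Two ideas drive the proof. The first is a conformal rule that charges retained points to the contaminated sample and trimmed points to the clean sample, within a single miscoverage budget. This removes the clean distortion and is valid for every choice of weights. The second is that the optimality conditions for $w$ construct another Huber mixture. Validity at that one mixture forces the matching lower bound.

Theorem~\ref{thm:finite} gives a closed-form, non-asymptotic version for an arbitrary nonconformity score. We then ask what it costs not to know the best rule. For the error of realised coverage, the rule can be selected on the calibration data at a logarithmic price (Proposition~\ref{prop:adapt}). For expected size, the price is polynomial unless $m$ is nearly $n^2$ (Theorem~\ref{thm:safe}).

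\section{Background}

\emph{Conformal prediction and efficiency.} Split conformal prediction has marginal coverage under exchangeability, and its smoothed version has exact coverage \citep{vovk2005}. The smallest sets with given marginal coverage are level sets of the conditional density \citep{sadinle2019}. Calibration on $n$ clean points adds a term of order $1/n$ to the expected length; see, for example, \citet{das2026}. Optimality with clean data alone is studied by \citet{hoff2023} and \citet{vovk2025}. We ask how far a second, contaminated sample can reduce this calibration cost.

\emph{Contamination model.} We use the model of \citet{huber1964}. \citet{barber2023} show that calibration at level $\alpha(1-\eps)$ protects clean coverage. The domination $P\le\Ps/(1-\eps)$ behind their result is also our starting point. \citet{clarkson2024} bound the effect of contamination on split conformal sets, and \citet{bashari2025robust} trim with the help of annotations. \citet{zhang2026} bound the length of unmodified split conformal intervals uniformly over the contaminating law, with a minimax lower bound inside that architecture. Our lower bounds hold at each pair of laws and for all valid set-valued procedures.

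\emph{Auxiliary calibration data.} Combining trusted and untrusted samples is the semi-verified setting of \citet{charikar2017}. Synthetic-powered inference \citep{bashari2025spi,bashari2026gespi} allows an arbitrary auxiliary law and relaxes the worst-case coverage level. \citet{wang2026moment} reduce calibration variance using moment restrictions, with marginal coverage controlled to order $n^{-1/2}$. We keep the nominal level in finite samples.

\emph{Origins of the techniques.} Correcting one sample by another recalls prediction-powered inference \citep{angelopoulos2023}. Pooling weighted samples recalls group-weighted conformal prediction \citep{bhattacharyya2024}. Our lower bounds are of the type introduced by \citet{chapman1951}. Their agreement with a linear rule parallels the duality of \citet{donoho1991}, and Theorem~\ref{thm:safe} is a superefficiency statement in the spirit of \citet{brown1996}.

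\section{Methodology}

\subsection{Setup and efficiency criteria}

Fix $\alpha\in(0,1/2]$ and a known $\eps\in[0,1)$. On $\mathcal Z=\mathcal X\times\mathcal Y$ we observe independent i.i.d.\ samples
\[
Z_1,\dots,Z_n\sim P,\qquad W_1,\dots,W_m\sim\Ps=(1-\eps)P+\eps Q .
\]
A procedure returns a possibly randomised, jointly measurable set $\Ch\subseteq\mathcal Z$, whose sections $\Ch(x)$ are the prediction sets. It is \emph{valid} if $\E P(\Ch)\ge1-\alpha$ for all $(P,Q)$. Smaller contamination levels are included, since $Q$ may contain a multiple of $P$.

We write $Pg$ or $P(g)$ for $\int g\,dP$, and $P(g;B)$ for $P(g\one_B)$. Put
\[
\mb=(1-\eps)m,\qquad D=\frac{\eps}{1-\eps}\,Q,\qquad \nu=P+D=\frac{\Ps}{1-\eps},\qquad r=\frac{dD}{dP}.
\]
Here $r=\infty$ on a $P$-null set that carries the singular part of $D$.

The nonconformity score $A$ is fixed. When we evaluate efficiency at $P$, we assume that $A$ has a continuous law under $P$. Then $V(z)=P\{A>A(z)\}$ is uniform on $[0,1]$ under $P$. The upper tail is $E=\{V\le\alpha\}$, and the clean oracle is $C^\circ=E^c$. Define the overcoverage, the calibration error and their combination by
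\[
b=\E P(\Ch)-(1-\alpha),\qquad d=\E\int_{\Ch\triangle C^\circ}|V-\alpha|\,dP,\qquad R_\lambda=\lambda b+d,\quad \lambda\in[0,1].
\]
For a cutoff set $\{A\le\hat\tau\}$, $2d$ is the mean squared error of the realised clean coverage.

Statements about size use the following condition. It restricts only the law at which size is evaluated, and validity is still required at every law.

\medskip\noindent\textbf{Condition (S).} $P$ has a positive conditional density $p(y\mid x)$ with respect to a $\sigma$-finite measure $|\cdot|$ on $\mathcal Y$. The score $A$ is a strictly increasing function of $1/p$ and has a continuous law. Write $1/p=\varphi(V)$ almost surely, with $\varphi$ non-increasing. Then $\varphi'(\alpha)=-k$ exists and is negative, and $\varphi(s)=O(s^{-j})$ as $s\downarrow0$ for some $j>0$.

\medskip
Gaussian regression with the absolute residual satisfies (S). Put $q=\varphi(\alpha)$ and $\kappa=k/q$. Since the expected size of a set $C$ is $P(\varphi(V);C)$, the \emph{excess size} is
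\begin{equation}\label{eq:size}
\Ex:=\E|\Ch(X_{\rm new})|-\E|C^\circ(X_{\rm new})|=q\,b+\E\int_{\Ch\triangle C^\circ}|\varphi(V)-q|\,dP .
\end{equation}
If $\varphi$ is bounded, then $\Ex\asymp R_1$ for valid procedures, with constants that depend only on $\varphi$ and $\alpha$.

Let $\Ex^*$ and $R_\lambda^*$ be the infima of these criteria at $(P,Q)$ over all valid procedures. The competitors include procedures designed with full knowledge of $(P,Q)$.

\subsection{Trimming with finite-sample validity}

Choose measurable weights $w,v:\mathcal Z\to[0,1]$ with $o:=1-v-w\ge0$. We require $w=0$ if $m=0$, and $v=0$ if $n=0$. Give each contaminated point the mass $w(W_j)/\mb$ and each clean point the mass $v(Z_i)/n$. Flag the highest scores until a total mass $\alpha$ is used.

A candidate $z=(x,y)$ takes the place of a contaminated point with probability $w(z)$, and of a clean point with probability $v(z)$. It is excluded if it is then flagged. With the remaining probability $o(z)$ it is included outright. We call this \emph{budgeted trimming}; Appendix~\ref{app:alg} gives the details.

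\begin{theorem}[Validity of budgeted trimming]\label{thm:valid}
Budgeted trimming is valid for all weights $v,w$. If $A$ has a continuous law under $P$, then, with $0/0=0$,
\begin{equation}\label{eq:general}
R_\lambda\le\lambda D(w)+\tfrac12D(w)^2+\frac{2P(v^2)}n+\frac{2\nu(w^2)}{\mb}+2P(o).
\end{equation}
\end{theorem}

For an anomaly score $S$ and threshold $t^\star$, take $w=\one\{S\le t^\star\}$ and $v=1-w$. Let $p_c$ and $p_d$ be the clean and dirty retention probabilities. Then $D(w)=\eps p_d/(1-\eps)$, and the clean-side cost is $2(1-p_c)/n$. This replaces the covariance term of \citet{wang2026trimming}, which does not shrink with the sample size. Both costs now affect only efficiency, and $S$ may depend on $A$ arbitrarily.

\subsection{The exact optimal size}

For $0\le w\le\one_E$, define
\[
\Sigma^2(w)=\frac{\Var_P(\one_E-w)}n+\frac{\Var_{\Ps}(w)}{(1-\eps)^2m},\qquad
\Psi=\min_{0\le w\le\one_E}\Big\{q\,D(w)+\frac k2\,\Sigma^2(w)\Big\}.
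\]
When $m=0$ we allow only $w=0$. This gives the clean-only value $k\alpha(1-\alpha)/(2n)$.

\begin{theorem}[Exact value of the contaminated sample]\label{thm:sharp}
Fix $P$ satisfying (S). Then
\[
\sup_{\eps\in[0,1),\ Q,\ m\ge0}\ n\,|\Ex^*-\Psi|\longrightarrow0\qquad(n\to\infty).
\]
The optimum is attained, to this accuracy, by budgeted trimming with a minimiser $w$ and $v=1-w$. For $m\ge1$ and $n\ge2\kappa$, this minimiser vanishes outside $E\cap\{r<\infty\}$, and on that set
\begin{equation}\label{eq:weight}
w=\frac{\big[(1-c)/n+(1+r)c'/\mb-r/\kappa\big]_+}{1/n+(1+r)/\mb},\qquad c=\alpha-Pw,\quad c'=\Ps w .
\end{equation}
In particular, $w=0$ wherever $r\ge\kappa/(n-\kappa)$.
\end{theorem}

The optimal rule is far more aggressive than outlier classification, which would discard a point when $r>1$. A retained point costs size in proportion to its odds $r$, while the variance it saves is only of order $1/n$. This gives a necessary and sufficient condition for trimming to help.

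\begin{corollary}[When trimming helps]\label{cor:when}
Fix $\eps$, and fix $P$ satisfying (S). Let $m/n\to\rho\in[0,\infty]$, and allow $Q$ to vary with $n$. Suppose that $P(E\cap\{nr\le x\})\to\pi$ for every $x\in(0,\infty)$. For fixed $Q$, this holds with $\pi=P(E\cap\{r=0\})$. Then
\[
n\,\Ex^*\longrightarrow\frac k2(1-\alpha)(\alpha-\theta\pi),\qquad
\theta=\frac{1-\alpha}{1-\pi+\dfrac{1-(1-\eps)\pi}{(1-\eps)\rho}} .
\]
Hence a valid procedure can improve the leading constant of clean-only calibration if and only if $\rho>0$ and $\pi>0$.
\end{corollary}

\subsection{Finite-sample optimality}

The next result needs neither (S) nor large samples. Let $m+n\ge1$ and use the convention $1/0=\infty$. For $\gamma>0$, define
\begin{equation}\label{eq:Phi}
\Phi(\gamma)=\int\min\Big\{\gamma r+\frac1{\mb},\ \frac1n,\ (\alpha-V)_+\Big\}\,dP .
\end{equation}
The three terms are the costs of retaining a point, referring it to the clean sample, and covering it outright. The function $\Phi$ is positive, bounded and concave, so $\Phi(\gamma)/\gamma^2$ decreases strictly from $\infty$ to $0$. Let $\gamma_0$ solve $\Phi(\gamma_0)=\gamma_0^2$, and set $\Phi_\lambda=\Phi(\max\{\lambda,\gamma_0\})$.

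\begin{theorem}[Optimality at every pair of laws]\label{thm:finite}
For all $\eps,m,n,Q$, all $\lambda\in[0,1]$, and every $P$ with a continuous score law,
\[
\frac{\Phi_\lambda}{130}\ \le\ R_\lambda^*\ \le\ 12\,\Phi_\lambda+7\min\{\lambda,1/n\}\sqrt{\Phi_\lambda}.
\]
If $r$ and $A$ are independent under $P$, then also $R_\lambda^*\le C_\alpha\Phi_\lambda$, where $C_\alpha$ depends only on $\alpha$. Both upper bounds are achieved by budgeted trimming with weights in $\{0,1\}$.
\end{theorem}

Thus the optimal calibration error $R_0^*$ always lies between $\gamma_0^2/130$ and $12\gamma_0^2$. For $\lambda>0$, the bounds match whenever $\Phi_\lambda\ge n^{-2}$. When the odds are score-neutral, they match at all sample sizes, including $n=0$.

\subsection{Same-sample selection and the price of a gain}

The optimal weights depend on the unknown odds. For the criterion $d$ this costs little, and the anomaly score and threshold can both be selected on the calibration data.

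\begin{proposition}[Same-sample selection]\label{prop:adapt}
Let $\mb\ge n\ge2$, and let $\mathcal K$ be a suitably measurable class of retention regions with finite VC dimension $\mathrm{vc}(\mathcal K)$. There is a valid cutoff procedure, using only $A,\mathcal K,\eps,\alpha$ and the data, such that
\[
d\le C\{(1+\mathrm{vc}(\mathcal K))\log m\}^2\,(R_0^*+n^{-2})
\]
whenever the clean score law is continuous and $\mathcal K$ contains the sets $\{r\le x\}$, $x>0$. The constant $C$ is universal.
\end{proposition}

If $r$ is a non-decreasing function of $S$, the lower half-lines in $S$ suffice. For expected size the answer is different.

\begin{theorem}[The threshold $m\approx n^2$]\label{thm:safe}
Fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] Fix $Q$, and fix $P$ satisfying (S). Let $n\le m=o(n^2)$. Suppose that a sequence of valid procedures has $\limsup n\Ex<k\alpha(1-\alpha)/2$ at $(P,Q)$. Then there are $c_0>0$ and laws $Q_n\to Q$ in total variation such that, at $(P,Q_n)$ and for all large $n$,
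\[
\Ex\ge q\,b\ge\frac{c_0}{\sqrt m\,(\log n)^{3/2}} .
\]
\item[(b)] For every region $K$ and all $n\ge1$ and $m\ge2$, there is a valid procedure with
\[
R_1\le C_\eps\Big(\frac1n+\sqrt{\frac{\log m}m}\Big)
\]
at all $(P,Q)$ with a continuous clean score law. If also $P(K)=1$ and $Q(K)=0$, the same procedure has $R_1\le C_\eps/m$.
\end{enumerate}
\end{theorem}

Suppose that $\varphi$ is bounded, so that $\Ex\asymp R_1$. When $m(\log n)^3=o(n^2)$, no procedure can beat clean calibration by a fixed factor at one $Q$ and keep the order $1/n$ at all $Q$. When $m\gtrsim n^2\log n$, one procedure keeps that order at all $Q$ and has order $1/m$ under perfect separation.

\section{Benchmark regimes}

The following cases are direct evaluations of the formulas above.

\paragraph{Perfect separation.} If $P\perp Q$, then $r=0$ almost surely under $P$. Theorem~\ref{thm:finite} gives $R^*_\lambda\asymp1/(1+n+\mb)$, with constants depending on $\alpha$. This rate is attainable without clean data, by a rule that stays valid if the separation fails.

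\paragraph{Contamination outside the tail.} If $Q(E)=0$, then $\pi=\alpha$, however much the laws overlap elsewhere. Separation matters only in the upper score tail.

\paragraph{Gaussian covariate shift.} Let $X\sim N(0,1)$ under $P$ and $X\sim N(\Delta,1)$ under $Q$, with the same homoscedastic Gaussian response. Let $\eps>0$ and $m/n\to\infty$. For $\Delta=\sqrt{2\log n}+a$,
\[
nr=\frac{\eps}{1-\eps}\exp\{\Delta(X-a)+a^2/2\}.
\]
Hence $\pi=\alpha p_a$, where $p_a=\Prb\{N(0,1)\le a\}$. The ratio of $\Ex^*$ to the clean-only value tends to $(1-p_a)/(1-\alpha p_a)$. The transition therefore occurs at separation $\sqrt{2\log n}$, and any fixed separation eventually stops helping.

\paragraph{A loose contamination bound.} If the true level is $\eps_0<\eps$, then $r\ge(\eps-\eps_0)/(1-\eps)$. When $n(\eps-\eps_0)\to\infty$ we have $\pi=0$. No valid procedure then improves the leading term of the excess size, even with a perfect anomaly score.

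\section{Discussion}

Under guaranteed clean coverage, trimming is an optimal way to use contaminated calibration data, provided the trimmed region is accounted for. Its value is determined by the contamination odds in the upper score tail. Large gains are possible, but gains in size need nearly pure regions and an accurate contamination bound. This is consistent with the strong showing of direct clean calibration in \citet{wang2026trimming}. Our guarantees are marginal, and they concern calibration rather than fitting the score. Theorem~\ref{thm:finite} leaves the order open in one corner, where the odds are not score-neutral and $\Phi_\lambda\ll\min\{\lambda,1/n\}^2$. We do not claim that the logarithmic factors in Proposition~\ref{prop:adapt} and Theorem~\ref{thm:safe} are sharp.

\appendix

\section{Appendix roadmap}
Appendix~\ref{app:alg} defines budgeted trimming. Appendix~\ref{app:aux} proves two lemmas for the upper bounds and two for the lower bounds. Appendix~\ref{app:proofs} proves the main results in their order of appearance.

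\section{Algorithm}\label{app:alg}
Draw independent uniform variables $U,U'$ on $(0,1)$. For each candidate $z=(x,y)$, proceed as follows.
\begin{enumerate}
\item If $U'\le v(z)$, replace $Z_1$ by $z$. If $v(z)<U'\le v(z)+w(z)$, replace $W_1$ by $z$. Otherwise include $z$ and stop.
\item In the resulting samples, assign the masses $v(Z_i)/n$ and $w(W_j)/\mb$.
\item Let $T_>(a)$ and $T_=(a)$ be the total masses with score above $a$ and equal to $a$. A sample point with score $a$ is \emph{flagged} if $T_>(a)+UT_=(a)\le\alpha$.
\item Exclude $z$ if and only if it is flagged.
\end{enumerate}

\section{Auxiliary results}\label{app:aux}

\subsection{The miscoverage budget}
Let $\Gh(s)$ be the total mass of the original sample points with $V\le s$. Its mean is
\[
G(s)=s-P(o;V\le s)+D(w;V\le s).
\]
Define
\[
I_1=\int_0^\alpha\E(\Gh(s)-\alpha)_+\,ds,\qquad I_2=\int_\alpha^1\E(\alpha-\Gh(s))_+\,ds .
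\]

\begin{lemma}[Budget identity]\label{lem:budget}
Budgeted trimming is valid. If $A$ has a continuous law under $P$, then
\[
b\le D(w)+\E(\alpha-\Gh(1))_+\le D(w)+2I_2,\qquad d\le P\{o(\alpha-V)_+\}+I_1+I_2 .
\]
If $v=w=0$ outside $E$, the term $I_2$ can be omitted from the bound on $d$.
\end{lemma}

\begin{proof}
Let $\xi_c(z)$ and $\xi_d(z)$ be the probabilities that $z$ is flagged when it replaces $Z_1$ and $W_1$, respectively. The exclusion probability is $\xi=v\xi_c+w\xi_d$. Define the measure $M=v\xi_cP+w\xi_d\nu$. By exchangeability within each sample, $M(B)$ is the expected flagged mass in $B$ when steps 2 and 3 are applied to the original data.

Averaged over $U$, the flagged mass at score $a$ is $\min\{\alpha,T_>(a)+T_=(a)\}-\min\{\alpha,T_>(a)\}$. These terms telescope over any upper set of scores. Hence $M(\mathcal Z)\le\alpha$ and
\begin{equation}\label{eq:budget}
M\{V\le s\}=\E\min\{\alpha,\Gh(s)\}.
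\end{equation}
Since $P\xi=M(\mathcal Z)-D(w\xi_d)$, we obtain validity and the first bound on $b$. The second follows because $\Gh$ is non-decreasing and $1-\alpha\ge1/2$.

By Fubini's theorem,
\[
d=\int_0^\alpha P(1-\xi;V\le s)\,ds+\int_\alpha^1P(\xi;V>s)\,ds .
\]
As measures, $(v+w-\xi)P\le vP+w\nu-M$ and $\xi P\le M$. By \eqref{eq:budget}, the first integrand is therefore at most $P(o;V\le s)+\E(\Gh(s)-\alpha)_+$. The second is at most $\E(\alpha-\Gh(s))_+$, and it vanishes if $v=w=0$ outside $E$.
\end{proof}

Let $\Pi(s)$ be defined like $\Gh(s)$, with the same masses but with independent Poisson sample sizes of means $n$ and $m$. The process $\Pi$ has independent increments, mean $G$, and variance
\[
\sigma^2(s)=\frac{P(v^2;V\le s)}n+\frac{\nu(w^2;V\le s)}{\mb}.
\]
Put $Y_0=(\alpha-\Pi(\alpha))_+$.

\begin{lemma}[Fluctuation bounds]\label{lem:fluct}
We have
\[
2I_1\le\sigma^2(\alpha)+D(w;E)^2,\qquad 2I_2\le\sigma^2(1)+P(o)^2,\qquad \E Y_0^2\le\sigma^2(\alpha)+P(o;E)^2,
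\]
and $\E(\alpha-\Gh(\alpha))_+\le\E Y_0$. If $v=1$ outside $E$, then also $I_2\le\frac12\E Y_0^2+\E Y_0/n$.
\end{lemma}

\begin{proof}
Let $g$ be convex, and let $S_i$ be the partial sums of non-negative i.i.d.\ variables. Then $i\mapsto\E g(x+S_i)$ is convex, because $g(x+a+a')-g(x+a)-g(x+a')+g(x)\ge0$ for $a,a'\ge0$. Jensen's inequality, applied to each sample size in turn, gives $\E g(\Gh(s))\le\E g(\Pi(s))$. We may thus replace $\Gh$ by $\Pi$ throughout.

The process $N=\Pi-G$ is a centred martingale. For $s\le\alpha$, we have $G(s)\le s+D(w;E)$. Conditional Jensen's inequality gives
\[
I_1\le\int_0^\infty\E\{N(\alpha)+D(w;E)-x\}_+\,dx\le\tfrac12\{\sigma^2(\alpha)+D(w;E)^2\}.
\]
The first bound on $I_2$ follows in the same way from $G(s)\ge s-P(o)$ and $N(1)$. The bound on $\E Y_0^2$ follows from $G(\alpha)\ge\alpha-P(o;E)$.

If $v=1$ outside $E$, then beyond $\alpha$ the process $\Pi$ has jumps $1/n$ at rate $n$, independently of $Y_0$. It spends expected time at most $1/n$ at each level. Hence
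\[
I_2\le\frac1n\,\E\sum_{i\ge0}\Big(Y_0-\frac in\Big)_+\le\frac{\E Y_0}n+\frac{\E Y_0^2}2.\qedhere
\]
\end{proof}

\subsection{Consequences of validity}
For an arbitrary procedure, put
\[
f=\one_{\Ch}-\one_{C^\circ},\qquad \delta=Pf,\qquad \hat d=P(|f|\,|V-\alpha|),
\]
so that $b=\E\delta$ and $d=\E\hat d$. A set of $P$-mass $x$ lying on one side of $\{V=\alpha\}$ has $\int|V-\alpha|\,dP\ge x^2/2$. Since $f\ge0$ on $E$ and $f\le0$ outside $E$,
\begin{equation}\label{eq:bath}
\delta^2\le2\hat d,\qquad (P|f|)^2\le4\hat d .
\end{equation}

\begin{lemma}[Change of measure]\label{lem:change}
Let $h,\zeta$ be bounded. Suppose that $(1+h)P$ and $(1+\zeta)\Ps$ are probability laws, with $(1+\zeta)\nu\ge(1+h)P$ if $m\ge1$. Put $\ell=\prod_i(1+h(Z_i))\prod_j(1+\zeta(W_j))$. Then every valid procedure satisfies
\begin{equation}\label{eq:change}
P(h;E)\le\E\big[\ell\{\delta+P(hf)\}\big].
\end{equation}
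With $\chi^2=nPh^2+m\Ps\zeta^2$, we have $\Var\ell\le\exp(\chi^2)-1$. If $\|h\|_\infty$, $\|\zeta\|_\infty$ and $\chi^2$ are $O(1/n)$, then $\Var\ell=\chi^2+O(n^{-2})$ and $\E(\ell-1)^4=O(n^{-2})$.
\end{lemma}

\begin{proof}
The domination condition says that $(1+\zeta)\Ps$ is an $\eps$-contamination of $(1+h)P$. The likelihood ratio of the data under this pair is $\ell$. The new clean law gives $\Ch$ the mass $1-\alpha-P(h;E)+\delta+P(hf)$, so validity yields \eqref{eq:change}.

Next, $\E\ell^2=(1+Ph^2)^n(1+\Ps\zeta^2)^m\le\exp(\chi^2)$. Under the last assumption, expanding each factor gives $\E\ell^i=1+\binom i2\chi^2+O(n^{-2})$ for $i\le4$. The coefficient of $\chi^2$ in $\E(\ell-1)^4$ is $6-12+6=0$.
\end{proof}

\begin{lemma}[Size inequality]\label{lem:size}
Fix $P$ satisfying (S). Consider valid procedures with $\Ex=O(1/n)$, and random variables $\vartheta$ with $\|\vartheta\|_4=O(n^{-1/2})$. Then $\E(P|f|)^2\to0$ and
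\[
q\,\E[\vartheta\delta]\le\Ex-qb+\frac{q^2}{2k}\E\vartheta^2+o(1/n).
\]
\end{lemma}

\begin{proof}
Fix $k'\in(0,k)$. By differentiability and monotonicity, there is $\eta\in(0,1)$ such that $|\varphi(s)-q|\ge k'\min\{|s-\alpha|,\eta\}$ for all $s$. By \eqref{eq:size}, $d\le\Ex/(k'\eta)$, and the first claim follows from \eqref{eq:bath}.

Write $\delta=\delta_1+\delta_2$ with $\delta_1=P(f;|V-\alpha|\le\eta)$. The argument for \eqref{eq:bath} gives $\frac{k'}2\E\delta_1^2\le\Ex-qb$. Also $k'\eta\,\E|\delta_2|\le\Ex$ and $|\delta_2|\le1$. Now use
\[
q\vartheta\delta_1\le\frac{k'}2\delta_1^2+\frac{q^2}{2k'}\vartheta^2,\qquad
\E|\vartheta\delta_2|\le\|\vartheta\|_4(\E|\delta_2|)^{3/4}=O(n^{-5/4}),
\]
and let $k'\uparrow k$.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:valid}}
Lemma~\ref{lem:budget} gives validity and $R_\lambda\le\lambda D(w)+\frac12P(o)+I_1+3I_2$. Lemma~\ref{lem:fluct} and $P(o)^2\le P(o)$ then give \eqref{eq:general}.\qed

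\subsection{Proof of Theorem~\ref{thm:sharp}}
It suffices to work along an arbitrary sequence $(\eps_n,Q_n,m_n)$, with $n\ge2\kappa$.

\paragraph{Step 1: the least favourable mixture.}
Suppose that $m\ge1$. The objective is convex and continuous on a closed, bounded, convex subset of $L^2(\Ps)$, so it has a minimiser $w$. Comparison with $w=0$ gives $\Sigma^2:=\Sigma^2(w)\le\alpha(1-\alpha)/n$. With $c,c'\ge0$ as in \eqref{eq:weight}, define
\[
h=\frac\kappa n(\one_E-w-c),\qquad \zeta=\frac\kappa{\mb}(w-c'),\qquad
\Gamma=(1+\zeta)\nu-(1+h)P=D+\zeta\nu-hP .
\]
Then $Ph=\Ps\zeta=0$. We claim that the signed measure $\Gamma$ is non-negative.

The derivative of the objective at $w$ in a direction $g$ is $q\,\Gamma(g)$. Optimality therefore gives $\Gamma\ge0$ on $E\cap\{w<1\}$, and $\Gamma\le0$ on $F=\{w>0\}$. On $\{w=1\}$ we have $h\le0\le\zeta$, so $\Gamma\ge0$ there as well. Thus $\Gamma\ge0$ on $E$, and $\Gamma=0$ on $F$.

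To treat $E^c$, note that $\Gamma(F)=0$, $\nu(w)=c'\nu(\mathcal Z)$ and $P(F)-Pw\le c$. These give
\[
\frac{\kappa c'}{\mb}\,\nu(F^c)=\nu(\zeta;F)\le P(h;F)\le\frac{\kappa c}n\,P(F^c).
\]
Since $\nu(F^c)\ge P(F^c)>0$, we obtain $c'/\mb\le c/n\le1/n$. Hence, on $E^c$,
\[
\Gamma=\Big(1-\frac{\kappa c'}{\mb}\Big)D+\kappa\Big(\frac cn-\frac{c'}{\mb}\Big)P\ge0 .
\]
This proves the claim.

We also have $|h|\le\kappa/n$ and $\zeta\ge-\kappa/n$. On $F$, the identity $D+\zeta\nu=hP$ gives $\zeta\le\kappa/n$ almost everywhere and $D\le(\kappa/n)(2P+D)$. After setting $w=0$ on a $\nu$-null set, we conclude that
\begin{equation}\label{eq:small}
|h|,|\zeta|\le\frac\kappa n,\qquad \frac w{\mb}\le\frac2n,\qquad D\le\frac{4\kappa}nP\ \text{ on }F .
\end{equation}
In particular, we may take $w=0$ on $\{r=\infty\}$. On $E\cap\{r<\infty\}$, the density of $\Gamma$ with respect to $P$ is $r+\zeta(1+r)-h$. It is non-negative, and zero where $w>0$. Solving for $w$ gives \eqref{eq:weight}. The bracket in \eqref{eq:weight} is at most $(1+r)/n-r/\kappa$, which proves the last assertion of the theorem.

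Finally, $\Gamma(w)=0$ yields
\begin{equation}\label{eq:dual}
P(h;E)=P\{h(\one_E-w)\}+D(w)+\nu(\zeta w)=D(w)+\kappa\Sigma^2,\qquad \chi^2=\kappa^2\Sigma^2 .
\end{equation}
If $m=0$, take $w=\zeta=0$ and the same $h$. Then \eqref{eq:dual} still holds, and Lemma~\ref{lem:change} needs no domination condition.

\paragraph{Step 2: lower bound.}
Since $\Psi=O(1/n)$, we need only consider valid procedures with $\Ex=O(1/n)$. Apply Lemma~\ref{lem:change} with $h,\zeta$, and Lemma~\ref{lem:size} with $\vartheta=\ell-1$. We have
\[
|\E[\ell P(hf)]|\le(\kappa/n)\,\|\ell\|_2\,\big\|P|f|\big\|_2=o(1/n).
\]
By \eqref{eq:change} and \eqref{eq:dual},
\[
qD(w)+k\Sigma^2\le qb+q\,\E[\vartheta\delta]+o(1/n)\le\Ex+\frac k2\Sigma^2+o(1/n).
\]
Thus $\Ex\ge\Psi-o(1/n)$.

\paragraph{Step 3: upper bound.}
Use budgeted trimming with $w$ and $v=1-w$. By \eqref{eq:small}, all masses are at most $2/n$, we have $G(0)=0$, and $G$ has slope between $1$ and $1+4\kappa/n$. Put $\widehat N=\Gh-G$. Then
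\[
\E\widehat N(\alpha)^2=\Sigma^2,\qquad \E\{\widehat N(s)-\widehat N(\alpha)\}^2\le\tfrac2n|G(s)-G(\alpha)|=O(|s-\alpha|/n).
\]
By Bernstein's inequality, the range $|s-\alpha|>n^{-2/5}$ contributes $o(1/n)$ to $I_1+I_2$, and $\E(\alpha-\Gh(1))_+=o(1/n)$. On the remaining range, replace $\Gh(s)-\alpha$ by $\widehat N(\alpha)+s-\alpha$. This changes $I_1+I_2$ by $O(n^{-11/10})$. Since $\int_0^\infty\{(a-x)_++(-a-x)_+\}\,dx=a^2/2$, Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:bd}
b\le D(w)+o(1/n),\qquad d\le\tfrac12\Sigma^2+o(1/n).
\end{equation}

It remains to pass from $d$ to size. Fix $k''>k$, and choose $\eta\in(0,\alpha)$ such that $|\varphi(s)-q|\le k''|s-\alpha|$ for $|s-\alpha|\le\eta$. Consider a candidate with $V(z)=s$.

If $s>\alpha+\eta$, exclusion requires $\Gh(\alpha+\eta)\le\alpha+2/n$. This has exponentially small probability, and $|\varphi(s)-q|\le q$.

If $s<\alpha-\eta$, inclusion requires $\Gh(s)\ge a_n:=\alpha-2/n$. By Chernoff's bound, this has probability at most $(x\mathrm e^{1-x})^{na_n/2}$, where $x=G(s)/a_n$. For large $n$, $x$ is bounded away from one and is $O(s)$. The probability is thus at most $C s^j\mathrm e^{-n/C}$ for a constant $C$, which offsets $\varphi(s)=O(s^{-j})$.

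By \eqref{eq:size}, $\Ex\le qb+k''d+o(1/n)$. Insert \eqref{eq:bd} and let $k''\downarrow k$.\qed

\subsection{Proof of Corollary~\ref{cor:when}}
Choose $x_n\to0$ so slowly that $F_n=E\cap\{nr\le x_n\}$ has $P(F_n)\to\pi$. Then $nD(F_n)\to0$. Suppose first that $\rho>0$. Uniformly in $u\in[0,1]$,
\[
n\Sigma^2(u\one_{F_n})\to\alpha(1-\alpha)-2u\pi(1-\alpha)+u^2\pi\Big\{1-\pi+\frac{1-(1-\eps)\pi}{(1-\eps)\rho}\Big\}.
\]
The limit is minimised at $u=\theta\in[0,1]$, with value $(1-\alpha)(\alpha-\theta\pi)$. This bounds $\limsup n\Psi$.

Conversely, a minimiser $w$ has $nD(w)\le C$. For each $x>0$,
\[
P(w;F_n^c)\le C/x+P(E\cap\{x_n<nr\le x\})=C/x+o(1).
\]
Hence $w\one_{F_n^c}\to0$ in both $L^2(P)$ and $L^2(\Ps)$, and deleting this part changes $n\Sigma^2$ by $o(1)$. Next replace $w$ on $F_n$ by its $P$-average there. By Jensen's inequality, this does not increase the first variance. It increases the second by at most $o(1)$, because $\Ps-(1-\eps)P$ has mass $o(1)$ on $F_n$. This gives the matching bound on $\liminf n\Psi$.

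For $\rho=0$, use that $\Psi$ is non-increasing in $m$ and let $\rho\downarrow0$. Theorem~\ref{thm:sharp} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:finite}}
Write $\gamma=\max\{\lambda,\gamma_0\}$ and $\Phi=\Phi(\gamma)$. Let $g$ be the integrand in \eqref{eq:Phi}. Then $Pg=\Phi\le\min\{\gamma^2,\alpha^2/2\}$.

\paragraph{Lower bound.}
Put $g_1=\min\{g,1/\mb\}$, so that $0\le g-g_1\le\gamma r$. Let $\omega=2(V-\alpha)_+/(1-\alpha)^2$. It satisfies $P\omega=1$, $P\omega^2\le8/3$, $\omega\le4$ and $\omega\Phi\le(V-\alpha)_+$. Define
\[
h=\frac{g-\omega Pg}{4\gamma},\qquad h_1=\frac{g_1-\omega Pg_1}{4\gamma},\qquad \zeta=h_1\frac{dP}{d\nu}.
\]
Then $Ph=\Ps\zeta=0$ and $h\ge-\Phi/\gamma\ge-1$. Also
\[
(1+\zeta)\nu-(1+h)P=D-(h-h_1)P\ge D-\tfrac14rP\ge0,
\]
so Lemma~\ref{lem:change} applies.

The function $g$ is supported on $E$, and $\omega$ on $E^c$. Since $(Pg)^2\le\frac12Pg^2$, we have $P(g-\omega Pg)^2\le\frac73Pg^2$, and likewise for $g_1$. Moreover $nPg^2\le\Phi$, $\mb Pg_1^2\le\Phi$ and $m\Ps\zeta^2\le\mb Ph_1^2$. Therefore $\chi^2\le7\Phi/(24\gamma^2)$, and $\Var\ell\le\Phi/(2\gamma^2)$.

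We have $P(h;E)=\Phi/(4\gamma)$, $P|h|=\Phi/(2\gamma)$ and $|h|\le|V-\alpha|/(4\gamma)$. Thus $|P(hf)|\le\hat d/(4\gamma)$, and $P(hf)^2\le\hat d\,\Phi/(8\gamma^2)\le\hat d/8$. By \eqref{eq:bath}, \eqref{eq:change} and the Cauchy--Schwarz inequality,
\[
\frac\Phi{4\gamma}\le b+\frac d{4\gamma}+\sqrt{\frac\Phi{2\gamma^2}}\Big(\sqrt{2d}+\sqrt{d/8}\Big),
\qquad\text{that is,}\qquad \Phi\le4\gamma b+d+5\sqrt{\Phi d}.
\]
If $\gamma=\lambda$, then $4\gamma b+d\le4R_\lambda$. Otherwise $\gamma=\sqrt\Phi$, and $b\le\sqrt{2d}$ gives $4\gamma b\le6\sqrt{\Phi d}$. In both cases $\Phi\le4R_\lambda+11\sqrt{\Phi R_\lambda}$, which implies $\Phi\le130R_\lambda$.

\paragraph{Upper bound.}
Partition $E$ into $K,H,O$ according to whether the first, second or third term attains the minimum in \eqref{eq:Phi}. Set $w=\one_K$, and on $E$ set $v=\one_H$. Then $B:=D(K)\le\Phi/\gamma$, so $B^2\le\Phi$ and $\lambda B\le\Phi$. Also $\frac12P(O)^2\le P(\alpha-V;O)\le\Phi$.

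If $K$ is non-empty, then $1/\mb\le\min\{1/n,\alpha\}$, and so $\Phi\ge1/(2\mb^2)$. Hence $\sigma^2(\alpha)\le\Phi+B/\mb\le3\Phi$. Lemma~\ref{lem:fluct} gives $I_1\le2\Phi$ and $\E Y_0^2\le5\Phi$.

First take $v=0$ outside $E$. Lemmas~\ref{lem:budget} and~\ref{lem:fluct} give $d\le3\Phi$ and $b\le B+\sqrt{5\Phi}$. Thus $R_\lambda\le4\Phi+\lambda\sqrt{5\Phi}$.

If $n\ge1$, we may instead take $v=1$ outside $E$. Then $I_2\le\frac52\Phi+\sqrt{5\Phi}/n$, and
\[
R_\lambda\le4\Phi+3I_2\le12\Phi+7\sqrt\Phi/n .
\]
The better of the two choices gives the stated bound.

\paragraph{Score-neutral odds.}
Let $\bar g=\min\{\gamma r+1/\mb,1/n,1\}$ and $\bar\Phi=P\bar g\le1$. Since $g\ge(\alpha-V)_+\bar g$, independence gives $\bar\Phi\le2\Phi/\alpha^2$. Partition the whole space according to the term attaining $\bar g$, and let $w,v,o$ be the three indicators. Then
\[
\lambda D(w)\le\bar\Phi,\qquad D(w)^2\le\frac{\bar\Phi^2}{\gamma^2}\le\frac{2\bar\Phi}{\alpha^2},\qquad \frac{Pv}n+\frac{Pw}{\mb}+Po\le\bar\Phi .
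\]
If $w\not\equiv0$, then $1/\mb\le\bar\Phi$, so $D(w)/\mb\le\sqrt2\,\bar\Phi/\alpha$. Now apply \eqref{eq:general}.\qed

\subsection{Proof of Proposition~\ref{prop:adapt}}
We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{boucheron2005}, in the following form. For $n$ i.i.d.\ points and a class of sets with growth function $\mathcal S$, with probability at least $1-\beta$, every $B$ in the class satisfies
\[
\Big|\sqrt{\smash[b]{\widehat P(B)}}-\sqrt{P(B)}\Big|\le2\sqrt{\{\log\mathcal S(2n)+\log(8/\beta)\}/n}.
\]
Put $\iota=(1+\mathrm{vc}(\mathcal K))\log(2m+1)+\log(8n^2)$. Let $\widehat P$ be the clean empirical law, and let $\widehat\nu$ be the contaminated empirical law divided by $1-\eps$. Define
\[
\widehat U(a)=\inf_{K\in\mathcal K}\Big[\Big(\widehat P(A>a,K^c)^{1/2}+2\sqrt{\iota/n}\Big)^2+\Big(\widehat\nu(A>a,K)^{1/2}+2\sqrt{\iota/\mb}\Big)^2\Big].
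\]
Use the cutoff $\hat\tau=\inf\{a:\widehat U(a)\le\alpha-2n^{-2}\}$, with $\inf\emptyset=\infty$.

By Sauer's lemma, the deviation bounds for both samples hold with probability at least $1-2n^{-2}$. On this event, $P\le\nu$ gives $P(A>a)\le\widehat U(a)$ for all $a$. By right-continuity, either $\hat\tau=\infty$ or $P(A>\hat\tau)\le\alpha-2n^{-2}$. If $\alpha<2n^{-2}$, then $\hat\tau=\infty$ always. This proves validity.

For efficiency, take $\gamma=\max\{\gamma_0,1/n\}$ and $K=\{\gamma r\le1/n\}$. Put $B=D(E\cap K)$ and $u=P(E\setminus K)$. Within $E$, the third term of \eqref{eq:Phi} matters only on a set of mass at most $1/n$. Since $\mb\ge n$,
\[
\max\Big\{\gamma B+\frac un,\ \frac\alpha{\mb}\Big\}\le\int_E\min\Big\{\gamma r+\frac1{\mb},\frac1n\Big\}dP\le\Phi(\gamma)+n^{-2}\le2\gamma^2 .
\]
If $P(A>a)\le\alpha$, then $\{A>a\}\subseteq E$. On the same event, it follows that
\[
\widehat U(a)\le P(A>a)+B+8\sqrt{\iota u/n}+8\sqrt{\iota(\alpha+B)/\mb}+32\iota/n\le P(A>a)+C\iota\gamma .
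\]
By continuity of the score law, the realised miscoverage is then within $C\iota\gamma+2n^{-2}$ of $\alpha$. Hence $d\le C'\iota^2\gamma^2$. Theorem~\ref{thm:finite} gives $\gamma^2\le130R_0^*+n^{-2}$.\qed

\subsection{Proof of Theorem~\ref{thm:safe}}

\paragraph{Part (a).}
For $s\in[0,1]$, let $Q_{(s)}=(1-s)Q+sP(\cdot\mid E)$. The corresponding mixture is $(1+s\psi)\Ps$, where $\Ps\psi=0$ and $|\psi|\le C_0:=1/\{\alpha(1-\eps)\}$. The overcoverage at $(P,Q_{(s)})$ is
\[
b(s)=\E[\ell_s\delta]\ge0,\qquad \ell_s=\prod_j\{1+s\psi(W_j)\}.
\]
We first show that $b(s)$ rises steeply near zero, and then that it must become large.

Take $h=\kappa(\one_E-\alpha)/n$ and $s_n=\kappa\alpha(1-\eps)/(\eps n)$. The mixture at $s_n$ dominates $(1-\eps)(1+h)P$, so Lemma~\ref{lem:change} applies with $\zeta=s_n\psi$. Its likelihood ratio is $\ell_{s_n}+\vartheta$, where
\[
\vartheta=\Big\{\prod_i(1+h(Z_i))-1\Big\}\ell_{s_n}.
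\]
Since $ms_n^2\to0$, the second and fourth moments of $\ell_{s_n}$ tend to one. By independence and the moment bounds in the proof of Lemma~\ref{lem:change}, $n\E\vartheta^2\to\kappa^2\alpha(1-\alpha)$ and $\|\vartheta\|_4=O(n^{-1/2})$. Lemmas~\ref{lem:change} and~\ref{lem:size} give
\[
\frac{k\alpha(1-\alpha)}n\le q\{b(s_n)-b(0)\}+\Ex+\frac{k\alpha(1-\alpha)}{2n}+o(1/n).
\]
The assumed gain therefore implies $b(s_n)-b(0)\ge c_1/n$ for some $c_1>0$ and all large $n$.

Write $b(s)=\sum_ia_is^i$. The coefficient of $s^i$ in $\ell_s$ is a sum of $\binom mi$ orthogonal terms, each bounded by $C_0^i$. Since $|\delta|\le1$, we have $|a_i|\le(\mathrm eC_0^2m/i)^{i/2}$. Put
\[
J=\lceil3\log_2n\rceil,\qquad \bar s=\sqrt{J/(4\mathrm eC_0^2m)}.
\]
For large $n$, we have $s_n\le\bar s$ and $\bar s\to0$. On $[0,\bar s]$, the degree-$J$ truncation $b_J$ of $b$ has error at most $\sum_{i>J}2^{-i}\le n^{-3}$.

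Markov's polynomial inequality states that $\max|b_J'|\le2J^2\max|b_J|/\bar s$ on this interval. Hence
\[
\frac{c_1}n-n^{-3}\le\frac{2J^2s_n}{\bar s}\Big\{\max_{[0,\bar s]}b+n^{-3}\Big\}.
\]
So $\max_{[0,\bar s]}b$ is at least a constant multiple of $\bar s/J^2\asymp m^{-1/2}(\log n)^{-3/2}$. Take $Q_n=Q_{(s)}$ at a maximiser, and use \eqref{eq:size}.

\paragraph{Part (b).}
Let $\widehat\nu$ be the empirical law of the first $\lfloor m/2\rfloor$ contaminated points, divided by $1-\eps$. Put $\eta=\sqrt{2\log m/m}/(1-\eps)$. Run two checks: (i) $\widehat\nu(K)\le1+\eta$, and (ii) all clean points lie in $K$. If both pass, apply budgeted trimming to the remaining contaminated points, with $w=\one_K$ and $v=0$. This branch is independent of the checks. Otherwise apply smoothed split conformal prediction to the clean sample, at level $\alpha'=\alpha n/(n+1)$.

If (i) fails, the conditional miscoverage is $\alpha'$. Condition now on (i) passing, and write $y=P(K)$. Let $p_f$ be the probability that (ii) fails and the test point is missed. Consider the event that at least one of the $n+1$ clean points, including the test point, lies outside $K$. This event is permutation invariant, so given it, smoothed conformal prediction misses with probability $\alpha'$. It contains the failure of (ii), and exceeds it in probability by $y^n(1-y)\le1/(n+1)$. Therefore
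\[
\alpha(1-y^n)-2/n\le p_f\le\alpha'(1-y^{n+1})\le\alpha(1-y^n).
\]
The last inequality is $\int_y^1x^n\,dx\le\int_y^1x^{n-1}\,dx$. The trimmed branch contributes miscoverage at most $\alpha y^n$, which proves validity.

The fallback rule has $d\le C/n$, by the variance of uniform order statistics. Together with the lower bound on $p_f$ and \eqref{eq:general}, this gives
\[
R_1\le C/n+C_\eps\,y^n\,\Prb\{\text{(i) passes}\}\,\{D(K)+1-y+1/m\}.
\]
Now $D(K)=\{\nu(K)-1\}+(1-y)$, and
\[
\{\nu(K)-1\}\,\Prb\{\text{(i) passes}\}\le\eta+\E|\widehat\nu(K)-\nu(K)|\le C_\eps\sqrt{\log m/m}.
\]
With $y^n(1-y)\le1/n$, this proves the uniform bound.

If $P(K)=1$ and $Q(K)=0$, then (ii) passes almost surely and $\nu(K)=1$. By Hoeffding's inequality, (i) fails with probability at most $1/m$. Every rule has $R_1\le1$, and the trimmed branch has $R_1\le C_\eps/m$ by \eqref{eq:general}. This proves the second bound.\qed

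\end{document}
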